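# A Telescoping Proof of Variance Reduction in Multi-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Chen and Zhang showed that, under a similarity condition, a single behavior policy evaluates each of several target policies with no more variance than on-policy Monte Carlo. Their proof builds a recursion for the off-policy variance and runs three backward inductions. We give a short proof with no variance recursion and no induction. The similarity condition bounds the variance that the estimator gains at each step by the drop in the weighted on-policy variance still to come, and these drops telescope. One computation gives unbiasedness and both forms of their variance theorem, under the original hypotheses.

## 1 Introduction

In multi-policy evaluation, the expected returns of $K$ target policies must be estimated from sampled episodes. Running each policy separately has a cost that grows with $K$. The alternative is to run one behavior policy and reweight its episodes for every target.

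Liu, Chen and Zhang (2025), henceforth LCZ, give a closed-form behavior policy $\hat\mu$ for this purpose. Their main result has two forms, each with its own similarity condition. In the first (their Theorem 3), $n$ episodes of $\hat\mu$ are at least as accurate, for every target, as $n$ on-policy episodes divided among the targets. In the second (their Theorem 4), they are at least as accurate as $n$ on-policy episodes *per target*.

The original proof establishes unbiasedness by backward induction. It then derives a recursion for the off-policy variance from two nested variance decompositions, and runs a further induction for each form. Every stage treats the last time step separately. The first form also involves a correction term $\Delta$, which is carried through a long rearrangement.

Our proof rests on two observations.

**First**, $\Delta$ is the conditional variance of a temporal-difference (TD) error. The estimation error is a weighted sum of these TD errors, and the summands are centered and orthogonal.

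**Second**, the similarity condition yields the one-step inequality
$$
c\,\Delta_i\le\sigma_i^2-\mathbb E_i\big[\rho_i^2\sigma_{i+1}^2\big],
$$
where $\sigma^2$ is the on-policy variance, $\rho$ is the importance ratio, and $c$ is the ratio of sample sizes. A weighted sum over the steps proves the theorem. Its two forms are two values of $c$.

The whole argument is in Appendices A.1, A.2 and A.4, and it assumes no result of LCZ.

## 2 Related Work

**Behavior policy design.** Liu and Zhang (2024) treat a single target policy, and LCZ take their variance recursion from that work. Goodall et al. (2025) carry the single-target result to discounted TD($\lambda$) returns and express the gain recursively. Chen et al. (2024), Russo and Pacchiano (2025) and Dragazis et al. (2026) study several targets, with different estimators and guarantees. We know of no proof of the LCZ theorem other than the original. From LCZ we keep the estimate in Lemma 1 and the Cauchy–Schwarz step in Theorem 2, and we prove both again. *What we replace is the passage from one step to a whole trajectory.*

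**TD errors and Lyapunov bounds.** Our tools are classical. The expansion (9) is the untruncated case of the V-trace sum of Espeholt et al. (2018), which Goodall et al. (2025) also use. The resulting variance formula is an unrolled form of the recursion of Jiang and Li (2016, Theorem 1), and sums of this kind appear in Kallus and Uehara (2020). Bounding an importance sampling second moment by telescoping a one-step inequality is the Lyapunov method of Blanchet and Glynn (2008, Theorem 2) and Awad et al. (2013). *Our contribution is to recognize the LCZ condition as giving such an inequality, with the on-policy variance as the Lyapunov function.*

## 3 Background

Consider a Markov decision process with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $p$, horizon $T$, and real rewards $R_{t+1}=r(S_t,A_t)$. A policy $\pi$ draws $A_t$ from $\pi_t(\cdot|S_t)$ for $0\le t<T$. With $G_t\doteq\sum_{i=t}^{T-1}R_{i+1}$, put
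$$
\begin{aligned}
v_{\pi,t}(s)&\doteq\mathbb E_\pi[G_t\mid S_t=s], &
q_{\pi,t}(s,a)&\doteq\mathbb E_\pi[G_t\mid S_t=s,A_t=a],\\
\sigma^2_{\pi,t}(s)&\doteq\mathbb V_\pi(G_t\mid S_t=s), &
\nu_{\pi,t}(s,a)&\doteq\mathbb V\big(v_{\pi,t+1}(S_{t+1})\mid S_t=s,A_t=a\big).
\end{aligned}
$$
Since $G_T=0$, we have $v_{\pi,T}=\sigma^2_{\pi,T}=0$. Following LCZ, define
$$
\hat q_{\pi,t}(s,a)\doteq q_{\pi,t}(s,a)^2+\nu_{\pi,t}(s,a)+\sum_{s'}p(s'|s,a)\,\sigma^2_{\pi,t+1}(s'). \tag{1}
$$
By the law of total variance, the last two terms add up to $\mathbb V_\pi(G_t\mid S_t=s,A_t=a)$. Hence
$$
\hat q_{\pi,t}(s,a)=\mathbb E_\pi[G_t^2\mid S_t=s,A_t=a],\qquad
\sum_a\pi_t(a|s)\,\hat q_{\pi,t}(s,a)=v_{\pi,t}(s)^2+\sigma^2_{\pi,t}(s). \tag{2}
$$

When actions come from a behavior policy $\mu$, the per-decision importance sampling (PDIS) estimator for $\pi$ (Precup et al. 2000) is
$$
G^{\mathrm{PDIS}}_{\pi,t}\doteq\sum_{i=t}^{T-1}\rho_{t:i}R_{i+1},\qquad
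\rho_i\doteq\frac{\pi_i(A_i|S_i)}{\mu_i(A_i|S_i)},\qquad
\rho_{t:i}\doteq\rho_t\cdots\rho_i,
$$
with $\rho_{t:t-1}\doteq1$. For $\mu=\pi$ it equals $G_t$, so the on-policy variance is $\sigma^2_{\pi,t}(s)$.

We write $\mu\propto f$ for $\mu(a)=f(a)/\sum_bf(b)$. As in LCZ, this means the uniform distribution when $f\equiv0$.

## 4 Variance Reduction in Statistics

Suppose that $\mathbb E_\pi[f(A)]$ is estimated by importance sampling from $\mu$. The second moment of the estimator is $\sum_{a:\mu(a)>0}w(a)/\mu(a)$, where $w=\pi^2f^2$. The next lemma bounds it when $\mu$ is tuned to a comparable weight $\bar w$.

**Lemma 1.** *Let $w,\bar w:\mathcal A\to[0,\infty)$ satisfy $\underline\eta\,\bar w\le w\le\overline\eta\,\bar w$ with $0<\underline\eta\le\overline\eta$, and let $\mu\propto\sqrt{\bar w}$. Then*
$$
\sum_{a:\mu(a)>0}\frac{w(a)}{\mu(a)}\le\sqrt{\overline\eta/\underline\eta}\,\Big(\sum_a\sqrt{w(a)}\Big)^2 .
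$$

See Appendix A.1 for the proof.

## 5 Variance Reduction in Reinforcement Learning

Let $\pi^{(1)},\dots,\pi^{(K)}$ be the target policies. Let $\Lambda$ be the set of policies $\mu$ such that, for all $k,t,s,a$,
$$
\mu_t(a|s)=0\implies\pi^{(k)}_t(a|s)\,q_{\pi^{(k)},t}(s,a)=0 .
$$

**Theorem 1 (Unbiasedness).** *For all $\mu\in\Lambda$ and all $k,t,s$,*
$$
\mathbb E_\mu\big[G^{\mathrm{PDIS}}_{\pi^{(k)},t}\mid S_t=s\big]=v_{\pi^{(k)},t}(s).
$$

See Appendix A.2 for the proof. The behavior policy of LCZ is defined by
$$
w^{(k)}_t(s,a)\doteq\pi^{(k)}_t(a|s)^2\,\hat q_{\pi^{(k)},t}(s,a),\qquad
\bar w_t\doteq\frac1K\sum_{k=1}^Kw^{(k)}_t,\qquad
\hat\mu_t(\cdot|s)\propto\sqrt{\bar w_t(s,\cdot)}. \tag{3}
$$
Let $\hat\Lambda$ be the set of policies with $\mu_t(a|s)>0$ whenever $\bar w_t(s,a)>0$. Then $\hat\mu\in\hat\Lambda$, and $\hat\Lambda\subseteq\Lambda$ because $q^2\le\hat q$. The next result explains the choice (3). We include it for completeness, as the main theorem does not use it.

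**Theorem 2 (Behavior Policy Design).** *Fix $t$ and $s$. Let $V_k(\mu)$ be the variance of $G^{\mathrm{PDIS}}_{\pi^{(k)},t}$ given $S_t=s$, when $A_t$ is drawn from $\mu_t$ and all later actions from $\pi^{(k)}$. Then $\hat\mu$ minimizes $\sum_kV_k(\mu)$ over $\hat\Lambda$.*

See Appendix A.3 for the proof. Similarity of the targets is measured by numbers $0<\underline\eta_t\le\overline\eta_t$ with
$$
\underline\eta_t\,\bar w_t(s,a)\le w^{(k)}_t(s,a)\le\overline\eta_t\,\bar w_t(s,a)\qquad\text{for all }k,s,a. \tag{4}
$$
LCZ take the minimum and maximum of $w^{(k)}_t/\bar w_t$. Their conditions divide by this minimum, so they too require it to be positive. Their correction term is
$$
\Delta^{(k)}_t(s)\doteq\mathbb E_{\hat\mu}\big[\rho_t^2\,\nu_{\pi^{(k)},t}(s,A_t)\mid S_t=s\big]
+\mathbb V_{\hat\mu}\big(\rho_t\,q_{\pi^{(k)},t}(s,A_t)\mid S_t=s\big), \tag{5}
$$
where $\rho_t$ is the ratio of $\pi^{(k)}$ to $\hat\mu$. We can now state the main theorem.

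**Theorem 3 (Variance Reduction).** *Fix $k$ and $c\in(0,1]$, and write $\pi=\pi^{(k)}$. Suppose that, for all $t$ and $s$,*
$$
\sqrt{\overline\eta_t/\underline\eta_t}\,\Big(\sum_a\pi_t(a|s)\sqrt{\hat q_{\pi,t}(s,a)}\Big)^2-(1-c)\,\Delta^{(k)}_t(s)
\le\sum_a\pi_t(a|s)\,\hat q_{\pi,t}(s,a). \tag{6}
$$
*Then, for all $t$ and $s$,*
$$
c\,\mathbb V_{\hat\mu}\big(G^{\mathrm{PDIS}}_{\pi,t}\mid S_t=s\big)\le\sigma^2_{\pi,t}(s). \tag{7}
$$

See Appendix A.4 for the proof. Both results of LCZ are special cases.

- **Same total sample size (LCZ, Theorem 3).** Let $n=\sum_kn_k$ and $c=n_k/n$. Then (6) is their hypothesis, and (7) divided by $n_k$ reads
$$
\frac1n\,\mathbb V_{\hat\mu}\big(G^{\mathrm{PDIS}}_{\pi^{(k)},t}\mid S_t=s\big)\le\frac1{n_k}\,\sigma^2_{\pi^{(k)},t}(s).
$$
The left side is the variance of the average over $n$ independent episodes of $\hat\mu$. The right side is that of the average over $n_k$ independent episodes of $\pi^{(k)}$. This is their conclusion.

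- **$n$ episodes against $nK$ (LCZ, Theorem 4).** For $c=1$, (6) is their hypothesis and (7) is their conclusion.

The proof uses (4) for one target and one state at a time, so $\underline\eta_t$ and $\overline\eta_t$ may also depend on $k$ and $s$.

## 6 Conclusion

The estimation error of PDIS is a sum of orthogonal increments. Under the LCZ similarity condition, their variances are bounded by the terms of a telescoping sum whose total is the on-policy variance divided by $c$. This proves both variance guarantees at once, with no recursion to solve and no separate final step.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

If $\bar w\equiv0$, both sides vanish. Otherwise, using $w\le\overline\eta\,\bar w$ in the first factor and $\bar w\le w/\underline\eta$ in the second,
$$
\sum_{\mu>0}\frac{w}{\mu}
=\Big(\sum_{\bar w>0}\frac{w}{\sqrt{\bar w}}\Big)\Big(\sum\sqrt{\bar w}\Big)
\le\Big(\sqrt{\overline\eta}\,\sum\sqrt w\Big)\Big(\frac1{\sqrt{\underline\eta}}\sum\sqrt w\Big).\qquad\blacksquare
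$$

### A.2 Proof of Theorem 1

Fix $\pi=\pi^{(k)}$ and run $\mu$ from $S_t=s$. Write $v_i,\sigma_i^2,q_i,\nu_i,\hat q_i$ for the functions of Section 3 evaluated at $S_i$ or $(S_i,A_i)$. Let $\mathbb E_i$ denote expectation given the history up to and including $S_i$. This history determines $\rho_{t:i-1}$. Define the TD error
$$
\delta_i\doteq\rho_i(R_{i+1}+v_{i+1})-v_i .
$$
Given the history and $A_i$, the variable $R_{i+1}+v_{i+1}$ has mean $q_i$ and variance $\nu_i$. Since $\mu\in\Lambda$, the actions that $\mu$ never takes contribute nothing to $v_i=\sum_a\pi_i(a|S_i)q_{\pi,i}(S_i,a)$. Therefore
$$
\mathbb E_i[\rho_iq_i]=v_i,\qquad\text{and so}\qquad\mathbb E_i[\delta_i]=0. \tag{8}
$$
Now $\rho_{t:i-1}\delta_i=\rho_{t:i}R_{i+1}+\rho_{t:i}v_{i+1}-\rho_{t:i-1}v_i$. Summing over $i$ and using $v_T=0$ gives
$$
G^{\mathrm{PDIS}}_{\pi,t}-v_{\pi,t}(s)=\sum_{i=t}^{T-1}\rho_{t:i-1}\,\delta_i . \tag{9}
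$$
By (8), every summand has mean zero. $\blacksquare$

### A.3 Proof of Theorem 2

All ratios after time $t$ equal one, so the $k$th estimator is $\rho_tG_t$. Its mean is $v_{\pi^{(k)},t}(s)$ by (8). Its second moment is $\sum_{\mu_t>0}w_t^{(k)}/\mu_t$ by (2), where sums run over actions at state $s$. For $\mu\in\hat\Lambda$, the objective is thus $K\sum_{\bar w_t>0}\bar w_t/\mu_t$ minus a constant. Since $\sum\mu_t=1$, Cauchy–Schwarz gives
$$
\sum_{\bar w_t>0}\frac{\bar w_t}{\mu_t}\ge\Big(\sum\sqrt{\bar w_t}\Big)^2,
$$
and $\hat\mu_t$ attains equality. $\blacksquare$

### A.4 Proof of Theorem 3

Keep the notation of A.2 with $\mu=\hat\mu$, and write $\Delta_i=\Delta^{(k)}_i(S_i)$. By (8) and the definition (5),
$$
\mathbb E_i[\delta_i^2]=\mathbb E_i\big[\rho_i^2(q_i^2+\nu_i)\big]-v_i^2=\Delta_i . \tag{10}
$$
Apply Lemma 1 with $w=w^{(k)}_i(S_i,\cdot)$ and $\bar w=\bar w_i(S_i,\cdot)$. Its left side is $\mathbb E_i[\rho_i^2\hat q_i]$, so
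$$
\begin{aligned}
\Delta_i+v_i^2+\mathbb E_i[\rho_i^2\sigma^2_{i+1}]
&=\mathbb E_i[\rho_i^2\,\hat q_i] &&\text{by (1) and (10)}\\
&\le\sqrt{\overline\eta_i/\underline\eta_i}\,\Big(\sum_a\pi_i(a|S_i)\sqrt{\hat q_{\pi,i}(S_i,a)}\Big)^2 &&\text{by Lemma 1}\\
&\le(1-c)\Delta_i+v_i^2+\sigma_i^2 &&\text{by (6) and (2).}
\end{aligned}
$$
That is,
$$
c\,\Delta_i\le\sigma_i^2-\mathbb E_i[\rho_i^2\sigma^2_{i+1}]. \tag{11}
$$
The summands in (9) are orthogonal, because by (8) each has mean zero given a history that determines all the earlier ones. Using (10), (11) and $\sigma_T^2=0$, we conclude that
$$
c\,\mathbb V\big(G^{\mathrm{PDIS}}_{\pi,t}\big)
=\sum_{i=t}^{T-1}\mathbb E\big[\rho_{t:i-1}^2\,c\,\Delta_i\big]
\le\sum_{i=t}^{T-1}\Big(\mathbb E\big[\rho_{t:i-1}^2\sigma_i^2\big]-\mathbb E\big[\rho_{t:i}^2\sigma_{i+1}^2\big]\Big)
=\sigma^2_{\pi,t}(s).\qquad\blacksquare
$$
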